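# How Large Are the Explanations of a Fixed Graph Neural Network?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the explanations of a fixed Graph Neural Network (GNN) grow with the number $n$ of vertices of its input. We make three contributions. First, we prove a gap theorem for factual explanations. For every GNN with max aggregation and max readout, minimum sufficient reasons have worst-case size $O(1)$ or $\Theta(n)$, and it is decidable which case holds. Second, we show that bounded counting destroys this gap: every rational exponent in $(0,1]$ occurs, and polynomially sublinear growth becomes undecidable. Third, we show that counterfactual explanations have no such gap, even without counting. Their growth exponents are exactly the limit-computable reals in $[0,2]$, and deciding whether they stay bounded is $\Sigma^0_2$-complete.

## 1 Introduction

We study the size of local post-hoc explanations for graph classification. A *sufficient reason* fixes edges and attribute values that force the prediction. A *counterfactual* changes the prediction by deleting edges and flipping attributes. Anonymous (2026) formalised both notions for a fixed GNN. They showed that minimising them is $\Sigma_2^{\mathsf P}$-complete and $\mathsf{NP}$-complete, respectively.

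Even an optimal explanation is of little use if it is too large to read. Since one GNN classifies graphs of all sizes, this raises a question about the model itself:

> *How fast can the smallest explanations of a fixed GNN grow with the graph, and can the growth rate be read off from the GNN?*

We consider bounded GNNs and their subclass of *max-GNNs*, which includes every GNN with max aggregation and max pooling. Table 1 summarises our three contributions.

**A gap for factual explanations.** For a max-GNN and a class label, either all graphs with that label have sufficient reasons of constant size, or some require linear size. The alternative is decidable. In the first case, a constant-size sufficient reason can be found in linear time.

**Counting destroys the gap.** GNNs that count to four realise the rate $n^{p/q}$ for all $1\le p\le q$. Their growth rates also encode an undecidable problem of information theory.

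**No gap for counterfactual explanations.** Max-GNNs realise counterfactual distances such as $\log^* n$, $\log n$, $n^{1/\pi}$, $n\log n$ and $n^{\sqrt2}$. We determine exactly which exponents occur.

**Table 1:** Worst-case explanation size for a fixed GNN.

| | Max-GNNs | Bounded GNNs |
|---|---|---|
| Size of sufficient reasons | $O(1)$ or $\Theta(n)$ | $O(n)$; all rational exponents in $(0,1]$ occur |
| Is it $O(n^{1-\varepsilon})$ for some $\varepsilon>0$? | decidable | undecidable |
| Exponents of counterfactual distance | exactly the limit-computable reals in $[0,2]$ | the same |
| Is the distance $O(1)$? | $\Sigma^0_2$-complete | $\Sigma^0_2$-complete |

For max-GNNs, the order of difficulty is therefore reversed. Sufficient reasons are the harder explanations to minimise on a given graph, yet only their behaviour over all graphs can be decided.

**Organisation of the paper.** Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 defines the growth functions, which Sections 5 and 6 analyse. Section 7 lists open problems. The appendices contain the complete proofs.

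## 2 Related Work

**Formal explanations.** Barceló et al. (2020) and Anonymous (2026) classify the cost of computing an explanation for a given input. Bassan et al. (2024) also consider queries about all inputs, but in a fixed dimension, where no growth rate arises. Our factual measure is a variant of certificate complexity. Turán (1984) proved a linear lower bound on the sensitivity, and hence the certificate complexity, of nontrivial graph properties. That bound combines both labels and charges for non-edges, so it does not apply here.

**Preservation and verification.** The closest results to our gap theorem are due to Wałęga & Cuenca Grau (2026). They show that local node classifiers preserved under homomorphisms or injective homomorphisms have existential-positive modal definitions. Such a definition supplies witnesses of constant size. We treat every max-GNN graph classifier, without a preservation hypothesis, and exclude all intermediate rates.

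Verification is decidable for several classes of GNNs (Benedikt et al., 2024; Chernobrovkin et al., 2025). Our questions quantify over a graph and also over its perturbations. Such quantification is known to cause undecidability in sabotage modal logic (Löding & Rohde, 2003).

**Landscapes of growth rates.** Gap theorems and undecidable growth rates are familiar from distributed computing (Naor & Stockmeyer, 1995; Balliu et al., 2018). Bukh & Conlon (2018) realise all rational exponents in $(1,2)$ as Turán exponents of finite families. Our description of counterfactual exponents is in the spirit of the recursion-theoretic description of tiling entropies by Hochman & Meyerovitch (2010).

**Techniques.** We borrow type elimination (Pratt, 1979), the link between arc consistency and tree obstructions (Feder & Vardi, 1998), and the simulation of machines by tilings (see Giammarresi & Restivo, 1997). The passage from entropies to relations with functional dependencies follows Gogacz & Toruńczyk (2017).

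## 3 Preliminaries

**Graphs and explanations.** We use the setting of Anonymous (2026). Input graphs are finite, nonempty, simple and undirected, with $m$ Boolean attributes per vertex.

A *partial instance* $S$ of $G$ fixes some edges and attribute values of $G$, and $|S|$ is their number. A *completion* of $S$ arises from $G$ by deleting edges and flipping attributes that $S$ does not fix. We call $S$ a *sufficient reason* if all its completions receive the prediction of $G$. A *counterfactual* is a completion of the empty partial instance with the opposite prediction. Its *distance* is the number of deletions and flips.

**GNNs and logic.** A message-passing GNN with a final readout is *$K$-bounded* if its aggregations and its readout see multiplicities only up to $K$. It is *bounded* if it is $K$-bounded for some $K$. A *max-GNN* is a $1$-bounded GNN.

Bounded GNNs compute exactly the sentences of graded modal logic with global counting, GMLC (Cuenca Grau et al., 2026; Anonymous, 2026, Theorem 1). Max-GNNs correspond in the same way to *modal* sentences, in which all counting thresholds are $1$. These are built from attributes, Boolean connectives, the operator $\Diamond\psi$ ("some neighbour satisfies $\psi$"), and "some vertex satisfies $\psi$". In decision problems, a GNN is given by its sentence.

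**Computability.** A real is *limit-computable* if it is the limit of a computable sequence of rationals. Deciding whether a Turing machine prints only finitely often is $\Sigma^0_2$-complete. Logarithms are binary.

## 4 Growth of Explanations

Fix a GNN $\mathcal M$, and say that it *accepts* $G$ if $\mathcal M(G)=1$. Let $\mathrm{msr}(G)$ be the minimum size of a sufficient reason, and let $\mathrm{mcr}(G)$ be the minimum distance of a counterfactual. Define

$$s_{\mathcal M}(n)=\max\{\mathrm{msr}(G): |V(G)|\le n,\ \mathcal M(G)=1\},$$

$$c_{\mathcal M}(n)=\max\{\mathrm{mcr}(G): |V(G)|\le n,\ \mathcal M(G)=1,\ G\text{ has a counterfactual}\},$$

where $\max\emptyset=0$. Exchanging the two outputs gives the same theory for the label $0$. The *exponent* of $c_{\mathcal M}$ is $\lim_n \log(1+c_{\mathcal M}(n))/\log n$, if this limit exists.

For example, "some vertex has attribute $P$" has $s_{\mathcal M}(n)=1$ and $c_{\mathcal M}(n)=n$. Its negation has $s_{\mathcal M}(n)=n$ and $c_{\mathcal M}(n)=1$.

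**Proposition 1.** *Every bounded GNN satisfies $s_{\mathcal M}(n)=O(n)$ and $c_{\mathcal M}(n)=O(n^2)$.*

*Proof.* The second bound counts all possible edits. For the first, each layer of a $K$-bounded GNN produces finitely many feature values, by induction on the layers. Fix all attributes. For every vertex, layer and feature value, fix $K$ edges to neighbours with that value, or all such edges if there are fewer. By induction on the layers, every completion has the same capped multisets as $G$, and hence the same features. □

## 5 Growth of Factual Explanations

Without counting, only the two extreme rates occur.

**Theorem 2.** *For every max-GNN $\mathcal M$, either $s_{\mathcal M}(n)=O(1)$ or $s_{\mathcal M}(n)=\Theta(n)$. It is decidable which case holds. In the first case, a sufficient reason of size $O(1)$ for an accepted graph can be computed in time $O(|V|+|E|)$.*

*Proof sketch.* We describe a vertex by its present type, the types it could take in a counterfactual, and a type it could take while keeping its attributes and edges. A consistent set of such descriptions is a *template*. Blowing up a template gives accepted graphs in which a few untouched twins of each vertex suffice to change the prediction. If no template exists, a propagation procedure fails on every accepted graph within a constant number of rounds. The trace of this failure is a sufficient reason. □

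The algorithm never tests a candidate for sufficiency, a task that is $\mathsf{coNP}$-complete in general (Anonymous, 2026).

We next allow counting. A relation $F\subseteq[N]^p$ satisfies the *functional dependency* $I\to J$ if any two tuples that agree on the columns $I$ also agree on the columns $J$. For a set $\Delta$ of dependencies, let $\mathrm{ex}_\Delta(N)$ be the largest size of a relation $F\subseteq[N]^p$ satisfying $\Delta$.

**Theorem 3.** *Let $q\ge1$ be an integer with $\mathrm{ex}_\Delta(N)\le N^q$ for all $N$. From $\Delta$ and $q$ one can construct a $4$-bounded GNN with $s_{\mathcal M}(n)=\Theta(\mathrm{ex}_\Delta(\lceil n^{1/q}\rceil))$.*

*Proof sketch.* Graphs encode databases so rigidly that no edit produces another database. A counterfactual can therefore only mark one tuple. The GNN checks the marked tuple against all others. It also checks that the values of this tuple label all levels of a tree of depth $q$, which leaves at most $n^{1/q}$ usable values. □

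**Corollary 4.** *For every rational $\alpha\in(0,1]$, some bounded GNN has $s_{\mathcal M}(n)=\Theta(n^\alpha)$. It is undecidable whether a bounded GNN satisfies $s_{\mathcal M}(n)=O(n^{1-\varepsilon})$ for some $\varepsilon>0$.*

## 6 Growth of Counterfactual Explanations

We describe rates on a logarithmic scale. A function $a:\mathbb N\to\mathbb N$ with $a(0)=0$ is *admissible* if $a(k)$ is computable in time polynomial in $k$ and one of the following holds:

1. All increments $a(k+1)-a(k)$ lie in $\{0,1\}$, and there is $\varepsilon>0$ with $a(k)\le(1-\varepsilon)k$ for all $k$.
2. All increments lie in $\{1,2\}$.

**Theorem 5.** *For every admissible $a$, there is a max-GNN with*
$$c_{\mathcal M}(n)=\Theta\big(2^{a(\lfloor\log n\rfloor)}\big).$$
*In case 1, every accepted graph has a counterfactual.*

*Proof sketch.* A GNN cannot tell whether two walks end at the same vertex. If they do not, however, a counterfactual can expose this by marking one endpoint. Thus a graph without nearby counterfactuals can be forced to encode a grid, on which a Turing machine computes the desired rate.

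The difficulty is that a counterfactual may also *forge* a defect in a correct grid. In case 1, we prevent this with an error-correcting encoding that a max-GNN can decode. In case 2, the budget suffices to rewrite every attribute, so we force the labels through the graph structure. □

**Corollary 6.** *The following statements hold both for max-GNNs and for bounded GNNs.*

*(a) A real is the exponent of some $c_{\mathcal M}$ if and only if it is limit-computable and lies in $[0,2]$.*

*(b) For every computable, nondecreasing and unbounded $F$, some $c_{\mathcal M}$ is unbounded and $O(F)$.*

*(c) Deciding whether $c_{\mathcal M}(n)=O(1)$ is $\Sigma^0_2$-complete.*

## 7 Conclusion, Limitations and Future Work

For max-GNNs, we determined all growth rates of sufficient reasons and all growth exponents of counterfactuals. One can decide whether such a model always has short factual explanations. No algorithm does the same for counterfactuals.

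Our results concern the worst case, and the GNNs of Theorems 3 and 5 are constructed by hand. The constant in Theorem 2 is computable but very large. Theorem 5 does not cover rates just below linear, such as $n/\log n$.

For sufficient reasons of bounded GNNs, we have not determined the full set of exponents. We also leave open whether their boundedness is decidable, and whether they can grow arbitrarily slowly.

## A The Gap Theorem

**Types.** Let $\mathcal M$ be a max-GNN with $L\ge1$ layers. Put $T_0=\{0,1\}^m$, $T_{l+1}=T_0\times 2^{T_l}$ and $T=T_L$. The depth-$0$ type of a vertex is its attribute vector. Its depth-$(l+1)$ type consists of its attribute vector and the set of depth-$l$ types of its neighbours.

Write $\mathrm{tp}_G(v)\in T$ for the depth-$L$ type, and $\Theta(G)$ for the set of these types in $G$. The prediction depends only on $\Theta(G)$, so we may speak of *accepting* and *rejecting* subsets of $T$.

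For $\tau\in T$, let $N(\tau)\subseteq T_{L-1}$ be its second component, and let $\tau^-\in T_{L-1}$ be its truncation to depth $L-1$. Types $\sigma,\tau$ are *compatible* if $\sigma^-\in N(\tau)$ and $\tau^-\in N(\sigma)$. Adjacent vertices have compatible types.

**Lemma 7.** *Let $\theta:V(H)\to T$. Suppose that every $v$ has the attributes of $\theta(v)$ and satisfies $\{\theta(u)^-:u\in N_H(v)\}=N(\theta(v))$. Then $\theta=\mathrm{tp}_H$.*

*Proof.* We show that the depth-$l$ type of $v$ is the truncation of $\theta(v)$ to depth $l$. For $l=0$, this is the first hypothesis. For the step from $l<L$ to $l+1$, truncate both sides of the second hypothesis to depth $l$. □

**Templates.** A *profile* is a triple $(\alpha,\beta,\Gamma)$ with $\alpha\in T$ and $\beta\in\Gamma\subseteq T$, where $\alpha$ and $\beta$ have the same attributes. Two profiles, possibly equal, are *adjacent* if their first components are compatible and their second components are compatible.

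A set $Q$ of profiles *supports* $\pi=(\alpha,\beta,\Gamma)$ if the following hold.

- **(S1)** For each $\rho\in N(\alpha)$, some $(\alpha',\beta',\Gamma')\in Q$ adjacent to $\pi$ has $\alpha'^-=\rho$.
- **(S2)** For each $\tau\in\Gamma$ and $\rho\in N(\tau)$, some $(\alpha',\beta',\Gamma')\in Q$ adjacent to $\pi$ has a type $\sigma\in\Gamma'$ that is compatible with $\tau$ and satisfies $\sigma^-=\rho$.

A *template* is a nonempty set $Q$ of profiles such that:

- $Q$ supports all its members;
- its first components form an accepting set;
- its third components have a rejecting union.

There are finitely many profiles, so the existence of a template is decidable. Theorem 2 follows from Proposition 1 and the next two lemmas.

**Lemma 8.** *If a template $Q$ exists, then $s_{\mathcal M}(n)=\Omega(n)$.*

*Proof.* Let $G$ have vertex set $Q\times\{0,1\}\times[t]$. Join $(\pi,0,i)$ to $(\pi',1,i')$ whenever $\pi$ and $\pi'$ are adjacent. Give each vertex the attributes of its profile. By (S1) and Lemma 7, its type is the first component of its profile. Hence $G$ is accepted.

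Let $S$ be a partial instance with $|S|\le(t-|T|)/2$. It touches at most $2|S|$ vertices, so each class $\{\pi\}\times\{e\}\times[t]$ has at least $|T|$ untouched vertices. In each class with profile $(\alpha,\beta,\Gamma)$, let $\theta$ assign every type in $\Gamma$ to one untouched vertex, and $\beta$ to all remaining vertices.

Obtain $H$ by giving every $v$ the attributes of $\theta(v)$ and deleting all edges whose ends have incompatible $\theta$-values. Touched vertices receive their second components. They therefore keep their attributes and all edges among them, so $H$ is a completion of $S$.

By (S2) and Lemma 7, $\mathrm{tp}_H=\theta$. Thus $\Theta(H)$ is the union of the third components, and $H$ is rejected. We conclude that $\mathrm{msr}(G)>(t-|T|)/2$, while $|V(G)|=2|Q|t$. □

**Lemma 9.** *If no template exists, then every accepted graph has a sufficient reason of size $O(1)$, computable in linear time.*

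*Proof.* Let $G$ be accepted, and fix a rejecting set $\Theta\subseteq T$. We construct a partial instance of constant size that has no completion $H$ with $\Theta(H)=\Theta$. The union of these instances over all rejecting $\Theta$ is a sufficient reason.

Consider assignments $v\mapsto\Gamma(v)\subseteq\Theta$ with the following property:

$(*)$ For all $v$, $\tau\in\Gamma(v)$ and $\rho\in N(\tau)$, some neighbour $u$ of $v$ in $G$ has a type $\sigma\in\Gamma(u)$ compatible with $\tau$ and with $\sigma^-=\rho$.

These assignments are closed under pointwise union. Let $\Gamma$ be the largest one. Every completion $H$ with $\Theta(H)=\Theta$ gives such an assignment $v\mapsto\{\mathrm{tp}_H(v)\}$, so $\mathrm{tp}_H(v)\in\Gamma(v)$. If $\bigcup_v\Gamma(v)\neq\Theta$, the empty instance therefore suffices. Assume from now on that $\bigcup_v\Gamma(v)=\Theta$.

Let $B_0(v)$ consist of the types in $\Gamma(v)$ that have the attributes of $v$. Let $B_{i+1}(v)$ consist of those $\beta\in B_i(v)$ for which every neighbour $u$ has a type in $B_i(u)$ compatible with $\beta$.

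*Claim 1. There is a partial instance $S_i(v)$ with $|S_i(v)|+1\le(m+1)(|T|+1)^i$ such that every completion $H$ of $S_i(v)$ with $\Theta(H)=\Theta$ satisfies $\mathrm{tp}_H(v)\in B_i(v)$.*

Let $S_0(v)$ fix the attributes of $v$. For each $\beta\in B_i(v)\setminus B_{i+1}(v)$, choose a neighbour $u_\beta$ responsible for its removal. Let $S_{i+1}(v)$ consist of $S_i(v)$, the edges $vu_\beta$, and the instances $S_i(u_\beta)$. In a completion with type set $\Theta$, the vertex $u_\beta$ is adjacent to $v$ and has a type in $B_i(u_\beta)$. So $v$ cannot have type $\beta$. The size bound follows by induction.

*Claim 2. Let $D$ be the number of profiles. Then $B_D(v)=\emptyset$ for some $v$.*

Let $Q_0$ contain all profiles whose first component lies in $\Theta(G)$ and whose third component is a subset of $\Theta$. Let $Q_{i+1}$ contain the members of $Q_i$ that $Q_i$ supports. This sequence is stable from step $D$ on, so $Q_D$ supports all its members.

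We show by induction that $\beta\in B_i(v)$ implies $(\mathrm{tp}_G(v),\beta,\Gamma(v))\in Q_i$. The case $i=0$ is immediate. Let $\beta\in B_{i+1}(v)$. For each neighbour $u$, choose $\beta_u\in B_i(u)$ compatible with $\beta$. The profiles $(\mathrm{tp}_G(u),\beta_u,\Gamma(u))$ lie in $Q_i$ and are adjacent to $(\mathrm{tp}_G(v),\beta,\Gamma(v))\in Q_i$. They witness (S1) by the definition of types, and (S2) by $(*)$. This completes the induction.

If all $B_D(v)$ were nonempty, the first components of $Q_D$ would form $\Theta(G)$, and its third components would have union $\Theta$. Then $Q_D$ would be a template. This proves Claim 2.

For a vertex $v$ with $B_D(v)=\emptyset$, the instance $S_D(v)$ is as required. To compute $\Gamma$ in linear time, start from $\Gamma(v)=\Theta$ and delete types that violate $(*)$, keeping a witness counter for each triple $(v,\tau,\rho)$. The sets $B_i$ then require $D=O(1)$ passes over the edges. □

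## B Sufficient Reasons with Counting

### B.1 Proof of Theorem 3

We may assume $p\ge4$, since adding a column $i$ with the dependency $\emptyset\to\{i\}$ does not change $\mathrm{ex}_\Delta$. Put $k=p+2$.

**Encodings.** The attributes are a mark $P$ and labels $*,0,\dots,k$. Vertices labelled $*$ are *constants*. A graph is an *encoding* if:

- every vertex has exactly one label;
- a vertex labelled $i\in\{0,\dots,k\}$ has one neighbour labelled $i+1$ if $i<k$, one neighbour labelled $i-1$ and one constant neighbour if $i>0$, and no other neighbours;
- constants have degree at least $4$ and are pairwise nonadjacent.

The vertices other than constants then form paths $w_0\cdots w_k$, which we call *records*. We call $w_0$ the *head*. The constants adjacent to $w_1,\dots,w_k$ are called the *source*, the *target*, and the *values* $x_1,\dots,x_p$. The value $x_1$ is also called the *letter*.

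*Fact 1. A graph that is not an encoding has a partial instance of size $O(1)$ none of whose completions is an encoding.*

If a vertex has the wrong number of labels, or is a constant of degree below $4$, fix its attributes. If two constants are adjacent, fix their attributes and the edge. Otherwise, some vertex violates the second condition. If its degree is at least $4$, fix its attributes and four edges. If not, fix its attributes, its edges and the attributes of its neighbours.

*Fact 2. If an encoding $H$ is a completion of an encoding $G$, then they have the same edges and labels.*

Consider a record of $G$. Its vertices have degree at most $3$, so none is a constant in $H$. Its head has degree at most $1$, so it has label $0$ in $H$. This forces label $1$ on $w_1$. Inductively, $w_i$ has label $i$ and needs all its edges. Its constant neighbour must be the original one, which forces label $i+1$ on $w_{i+1}$ if $i<k$. Every edge and every constant of $G$ is covered by this argument.

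**The GNN.** A record $e'$ is the *predecessor* of $e$ if it is the only record whose target is the source of $e$. A record has *level* $1$ if its source is the target of no record. For $i<q$, it has level $i+1$ if it has a predecessor of level $i$. Records without a level are *entries*.

A constant $z$ is *rich* if some record of level $1$ has letter $z$, and every record of level less than $q$ is the predecessor of a record with letter $z$. An entry is *good* if:

- all its values are rich;
- no other entry has the same tuple of values;
- its tuple, together with the tuple of any other entry, satisfies $\Delta$.

Let $\mathcal M$ reject exactly the encodings in which a single vertex has $P$ and this vertex is the head of a good entry.

This condition is a GMLC sentence with thresholds at most $4$. Levels are defined by bounded walks and neighbour counts. Since the mark is unique, "this constant is the $i$-th value of the marked record" is a modal formula. Each condition for goodness is a Boolean combination of global statements built from these formulas.

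**Upper bound.** Let $G$ be accepted, with at most $n$ vertices. By Fact 1, we may assume that $G$ is an encoding. By Fact 2, its counterfactuals differ from it only in $P$.

If at least two vertices have $P$, fixing two marks suffices. If exactly one has $P$, fixing that mark suffices. If none has $P$, it suffices to fix $P$ at the heads of all good entries.

Suppose there are $R$ rich constants. By induction, there are at least $R^i$ records of level $i$, so $R\le n^{1/q}$. The tuples of the good entries are distinct, use only rich constants, and satisfy $\Delta$. Their number is therefore at most $\mathrm{ex}_\Delta(\lceil n^{1/q}\rceil)$.

**Lower bound.** Let $N\ge4$, and let $F\subseteq[N]^p$ be a largest relation satisfying $\Delta$. Take one constant for each element of $[N]$, one for each word over $[N]$ of length less than $q$, and one *sink*.

For each word $yz$ of length at most $q$, where $z\in[N]$, add a record with source $y$ and all values equal to $z$. Its target is $yz$ if $|yz|<q$, and the sink otherwise. For each tuple in $F$, add a record with these values whose source and target are the sink. Set $P=0$ everywhere.

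This is an accepted encoding with $O(N^q)$ vertices. Its entries are the $|F|$ records added last, and all are good. Marking any one of them changes the prediction, so $\mathrm{msr}(G)\ge\mathrm{ex}_\Delta(N)$.

Finally, splitting $[CN]^p$ into $C^p$ boxes gives $\mathrm{ex}_\Delta(CN)\le C^p\,\mathrm{ex}_\Delta(N)$. Hence the two bounds match up to a constant factor. □

### B.2 Proof of Corollary 4

For $\alpha=p/q$, apply Theorem 3 with $\Delta=\emptyset$.

For undecidability, let $\overline{\Gamma^*_r}$ be the closure of the set of vectors $(H(X_I))_{I\subseteq[r]}$ of joint entropies of $r$ finite random variables. It is a convex cone. We use two known results.

- Given $r$ and an integer vector $\eta$, it is undecidable whether $\eta\in\overline{\Gamma^*_r}$ (Yashfe, 2025, Theorem 1).
- Every element of $\overline{\Gamma^*_r}$ is a limit of positive multiples of vectors $(\log[\mathcal G:\mathcal G_I])_I$. Here $\mathcal G$ is a finite group with subgroups $\mathcal G_1,\dots,\mathcal G_r$, and $\mathcal G_I=\bigcap_{i\in I}\mathcal G_i$ (Chan & Yeung, 2002).

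We may assume that $\eta$ is monotone, $\eta(\emptyset)=0$ and $q:=\eta([r])\ge1$, since the other instances are trivial. For every nonempty $I\subseteq[r]$, introduce a block $A_I$ of $\eta(I)$ columns and a block $A'_I$ of $q-\eta(I)$ columns. Let $\Delta$ state that:

- $A_I$ and $\bigcup_{i\in I}A_{\{i\}}$ determine each other;
- $A_I\cup A'_I$ determines all columns.

Then $\mathrm{ex}_\Delta(N)\le N^q$. By Theorem 3, it suffices to prove

$$\eta\in\overline{\Gamma^*_r}\iff\limsup_N\frac{\log \mathrm{ex}_\Delta(N)}{\log N}=q.$$

Suppose the right side holds. For a uniformly random tuple of an extremal relation $F$,

$$\log|F|-(q-\eta(I))\log N\le H(A_I)\le\eta(I)\log N.$$

Moreover, $H(A_I)$ is the joint entropy of the variables $A_{\{i\}}$ with $i\in I$. Dividing by $\log N$ and taking a limit along a subsequence gives $\eta\in\overline{\Gamma^*_r}$.

Conversely, let $\eta\in\overline{\Gamma^*_r}$ and $\delta>0$. Choose groups and a real $N>1$ with $|\log_N[\mathcal G:\mathcal G_I]-\eta(I)|\le\delta$ for all $I$. Direct powers make $N$ arbitrarily large.

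For each coset of $\mathcal G_{[r]}$, form a tuple. Its $A_I$-component is the coset of $\mathcal G_I$ containing it. Its $A'_I$-component is its position inside that coset. These tuples satisfy the dependencies, and there are at least $N^{q-\delta}$ of them.

Encode each component injectively by a word over $[\lceil N\rceil]$ of the length of its block, together with a remainder in $[\lceil N^{2\delta}\rceil]$. Keep the tuples with the most frequent vector of remainders. Their words determine their components, so they form a relation satisfying $\Delta$. For large $N$, its size is $N^{q-O(2^r\delta)}$. Letting $\delta\to0$ finishes the proof. □

## C Counterfactual Explanations

### C.1 Forcing grids

Fix $j\ge1$ and a function $b$ with $1\le b(w)\le w$ that is computable in time polynomial in $\log w$.

A *board* is a $w\times w$ array of *cells*, each carrying a *tile* from a finite set. It comes with a function $g$ that maps every cell to the bottom-left cell, the *corner*. A cell is *active* if it lies in the first $b(w)$ columns. Rows are numbered from $0$. The tile of a cell tells which borders it lies on, whether it is active, and its row number if this is at most $j$.

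The next lemma concerns graphs with colours from a finite set $\Sigma$ and one further attribute $X$. We allow loops and any number of colours per vertex. The tiles are among the colours, and a *cell* is a vertex that has a tile.

For each symbol $f$ in a finite set of function symbols, $\Sigma$ also contains colours $f_1,f_2$. Write

$$\langle f\rangle\psi:=\Diamond(f_1\wedge\Diamond(f_2\wedge\Diamond(\mathrm{cell}\wedge\psi))).$$

This defines the *$f$-successors* of a cell, and the notation extends to words of function symbols. The modal sentence $\mathrm{Tot}$ says that a cell exists and that every cell has an $f$-successor for every $f$.

**Lemma 10.** *From $j$ and a machine for $b$, one can construct $\Sigma$, with six function symbols including $g$, and a modal sentence $\mathrm{Err}$ with the following properties.*

*(a) Suppose a finite graph satisfies $\mathrm{Tot}$, and $\mathrm{Err}$ is false after every change of $X$ on at most two vertices. Then its cells split into boards, and the only $g$-successor of a cell is the corner of its board.*

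*(b) For all large $w$, there is a simple graph $B_w$ with $O(w^2)$ vertices and edges and one colour per vertex. It satisfies $\mathrm{Tot}$, and its cells form one board of width $w$. In $B_w$, the sentence $\mathrm{Err}$ is false for every $X$, even after deleting edges and adding edges between cells.*

*Proof.* Use symbols $r,\bar r,u,\bar u,g,h$, where $r$ means "right" and $u$ means "up". An *axiom* says that, for all cells $v$, if $\pi_1v,\dots,\pi_lv$ have the tiles $t_1,\dots,t_l$, then $\pi v=\pi'v$. Here $\pi_i,\pi,\pi'$ are words of function symbols. We also allow the conclusion "false".

Tiles carry four border flags and two parity bits. We impose the following axioms, and their vertical analogues.

- If $v$ is not on the right border, then $\bar rrv=v$ and $grv=gv$. Moreover, $rv$ is not on the left border, has the top and bottom flags of $v$, and has the opposite horizontal parity.
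- If $v$ is not on the left border, then $r\bar rv=v$, and $\bar rv$ is not on the right border.
- If neither $v$ nor $rv$ is on the right border, then $hv$ is not on the right border and $hrrv=rhv$.

We also require $ruv=urv$ away from the top and right borders, and $gv=v$ at bottom-left cells.

In a finite model, $r$ is injective on the cells off the right border. This partial map has no cycle. Indeed, a shortest cycle has even length $2l$ by parity, and $h$ maps one of its cells onto a cycle of length at most $l$. So the cells split into horizontal paths, and likewise into vertical paths.

By the border conditions and commutation, $u$ maps each row other than a top row isomorphically onto another row. The components under $r$ and $u$ are therefore rectangles, and $g$ maps each rectangle to its corner. Conversely, every rectangle is a model, with $h(x,y)=(\lfloor x/2\rfloor,\lfloor y/2\rfloor)$ and arbitrary values for moves across a border.

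Our axioms can express any constraint on $2\times2$ windows of tiles. We use such constraints to add five standard layers.

1. A diagonal forces the rectangle to be a square, of width $w$.
2. A binary counter writes $x$ in column $x$, so that the last column holds $w-1$.
3. A deterministic machine starts on that column and computes $b(w)$, with time running to the left. It must have halted by the first column.
4. Starting from this output, a second counter writes $\max(b(w)-x,0)$ in column $x$. The column is active if this number is positive.
5. A last layer counts rows up to $j+1$.

Every resulting rectangle is a board. Since the machine runs in polylogarithmic time, boards exist for all large $w$.

Let $\mathrm{Err}$ say that some cell has two tiles, satisfies $\langle f\rangle X\wedge\langle f\rangle\neg X$ for some $f$, or satisfies

$$\textstyle\bigwedge_i\langle\pi_i\rangle t_i\wedge\langle\pi\rangle X\wedge\langle\pi'\rangle\neg X$$

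for some axiom. For the conclusion "false", omit the last two conjuncts.

Any two distinct cells can be given opposite values of $X$ by at most two flips. Under the hypothesis of (a), tiles and successors are therefore unique, and all axioms hold. This proves (a).

For (b), take a board. For every cell $v$ and symbol $f$, join $v$ to $fv$ by a path through two new vertices coloured $f_1$ and $f_2$. The permitted changes create no new successors, so $\mathrm{Err}$ stays false. □

### C.2 Proof of Theorem 5, case 1

Put $j=\lceil2/\varepsilon\rceil\ge2$. For each $\ell$, the function $\tau\mapsto\tau-a(2\ell+\tau)$ is nondecreasing. Hence the integers $\tau\ge0$ with $\tau\le a(2\ell+\tau)$ form an interval $[0,\tau_\ell]$, and $\tau_\ell\le j\ell$.

For $\ell=\lfloor\log w\rfloor$, put $b(w)=2^{\lceil\tau_\ell/j\rceil}\le w$. Then

$$2^{\tau_\ell}\le b(w)^j\le2^{j+\tau_\ell}.$$

Apply Lemma 10. Let $U_i$ be the set of active cells in row $i$, and let $U=U_1\cup\dots\cup U_j$.

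**Decoding.** Number the colours $3,\dots,|\Sigma|+2$. Let $d$ be a power of two with $d\ge\max(|\Sigma|,j)+2$. The attributes of a vertex are a *label* in $[d]$ and a *tag* in $[d]$, both in binary, and two bits $X,Y$.

A vertex is *heavy* if all $d$ labels occur among its neighbours, and *light* otherwise. The *decoded graph* $\widehat G$ consists of the heavy vertices with their bits $X,Y$.

- Vertices $x,y$ are adjacent in $\widehat G$ if $G$ has a walk $x\,z\,z'\,y$ with $z,z'$ light.
- A vertex $x$ has colour $i$ if $G$ has a walk $x\,z_1\cdots z_i\,y$, where $y$ is heavy and each $z_l$ is light with label $l$.

Substituting these definitions turns modal formulas about $\widehat G$ into modal formulas about $G$. Cells and successors always refer to $\widehat G$.

A *probe* of a corner $x$ is a light vertex that is adjacent in $G$ to $x$ and to a cell of each $U_i$. A cell of $U$ is *selected* if it has $Y$ and has no right neighbour in $U$ with $Y$.

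**The GNN.** Let $\mathcal M$ reject if and only if one of the following modal conditions holds.

1. $\widehat G$ satisfies $\neg\mathrm{Tot}\vee\mathrm{Err}$.
2. All $d$ tags occur among the neighbours of some light vertex.
3. Some heavy vertex has $X$ on all its light neighbours.
4. Some corner has $X$ on all its probes.
5. Some corner with $X$ has a probe adjacent to a cell of $U$ that satisfies $\langle g\rangle\neg X$.
6. Some corner $x$ satisfies both of the following. If a cell of $U$ has $g$-successor $x$ and a right neighbour in $U$ with $Y$, then it has $Y$ itself. Moreover, $x$ has a probe with $X$ and a probe without $X$, each adjacent to a selected cell of every $U_i$.

The edgeless graph is rejected by condition 1. So every accepted graph has a counterfactual.

**Upper bound.** Let $G$ be accepted, with at most $n$ vertices, and assume $\mathrm{mcr}(G)>d\log d$. Changing tags, $X$ or $Y$ does not affect heaviness, decoded edges or colours.

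By condition 1 and Lemma 10(a), the cells split into boards. Fix one, with width $w$ and corner $x$, and write $b=b(w)$.

Every light vertex has degree less than $d$, since otherwise changing $d$ tags would trigger condition 2. Hence one of the $w^2$ cells has at most $dn/w^2$ light neighbours. Condition 3 gives

$$\mathrm{mcr}(G)\le dn/w^2.\tag{1}$$

Every cell of $U$ adjacent to a probe of $x$ lies in the board of $x$. Otherwise, giving $X$ to $x$ and removing it from the other corner would trigger condition 5.

If $x$ has at most $b^j$ probes, then at most $b^j$ flips trigger condition 4. Otherwise, two probes are adjacent to the same cells $y_1\in U_1,\dots,y_j\in U_j$. In each $U_i$ of this board, let $Y$ hold exactly on the initial segment ending at $y_i$. Give the two probes opposite values of $X$. This triggers condition 6 with at most $jb+2$ flips. In both cases,

$$\mathrm{mcr}(G)=O(b^j)=O(2^{\tau_\ell}),\qquad\ell=\lfloor\log w\rfloor.\tag{2}$$

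Let $k=\lfloor\log n\rfloor\ge2\ell$ and $\tau=\min(k-2\ell,\tau_\ell)$. By (1) and (2), $\mathrm{mcr}(G)=O(2^\tau)$. Since $\tau\le a(2\ell+\tau)\le a(k)$, the upper bound follows.

**Lower bound.** For large $k$, put $\ell=\lceil(k-a(k))/2\rceil$, $w=2^\ell$ and $t=2^{a(k)}$. Then $\ell\ge\varepsilon k/2$, so $B_w$ exists. Also $a(k)\le a(2\ell+a(k))$, so $t\le b(w)^j$.

Construct $G$ from the vertices of $B_w$, which we call *old*, as follows.

- Attach $t$ leaves of each label to every old vertex.
- Replace every edge of $B_w$ by $t$ paths, each with two new inner vertices.
- At every old vertex of colour $i$, attach $t$ cycles, each with $i$ new vertices labelled $1,\dots,i$ in order.
- Choose $t$ distinct tuples in $U_1\times\dots\times U_j$. For each, add a probe adjacent to the corner and to the cells of the tuple.

Set $X=Y=0$, and choose the remaining attributes arbitrarily. The graph has $O(w^2t)=O(2^k)$ vertices.

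Let $H$ arise from $G$ by fewer than $t$ edits. New vertices have degree at most $j+1<d$, so they are light in $H$. In each family of $t$ leaves, paths, cycles or probes, one member has its edges and new vertices untouched. Thus all old vertices are heavy, and $\widehat H$ has all edges and colours of $B_w$.

It has no others. To see this, consider a path of at least two light vertices whose two ends have heavy neighbours. It must be the whole interior of one of the attached paths or cycles. Its length then identifies it as an edge or as a particular colour. So $\widehat H$ equals $B_w$ up to $X$ and $Y$.

We check that all six conditions fail in $H$.

- Condition 1 fails by Lemma 10(b).
- Condition 2 fails by the degree bound.
- Conditions 3 and 4 fail because of the untouched leaves and an untouched probe.
- Condition 5 fails because there is only one corner, and it is the $g$-successor of every cell.
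- In condition 6, the first requirement leaves at most one selected cell in each $U_i$. Only the $t$ added probes can be probes in $H$, and their tuples are distinct. So the second requirement fails.

Thus $G$ is accepted and $\mathrm{mcr}(G)\ge2^{a(k)}$. Since $a$ has bounded increments, the lower bound holds for all large $n$. □

### C.3 Proof of Theorem 5, case 2

For $\ell=\lfloor\log w\rfloor$, put $b(w)=2^{\lceil a(2\ell)/2\rceil-\ell}$. Since $2\ell\le a(2\ell)\le4\ell$, we have $1\le b(w)\le w$. Apply Lemma 10 with $j=1$. A board of width $w$ has $wb(w)$ active cells, and

$$(wb(w))^2=\Theta(2^{a(2\ell)}).\tag{3}$$

**The GNN.** Number the colours $1,\dots,|\Sigma|$. Besides $X$, the attributes of a vertex encode one label, which is a colour or one of $L_1,\dots,L_{2|\Sigma|}$. Every bit pattern denotes some label.

The modal sentence $\mathrm{Pin}$ requires the following.

- A vertex labelled $L_i$ with $i>1$ has a neighbour labelled $L_{i-1}$.
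- A vertex labelled $L_i$ has a neighbour labelled $L_{i+1}$ or, if $i$ is even, a neighbour of colour $i/2$.
- A coloured vertex has neighbours with at least three different labels.

The sentence $\mathrm{Cross}$ says that an active cell satisfying $\langle g\rangle X$ is adjacent to an active cell satisfying $\langle g\rangle\neg X$. Let $\mathcal M$ reject exactly the graphs that satisfy

$$\mathrm{Pin}\wedge\mathrm{Tot}\wedge(\mathrm{Err}\vee\mathrm{Cross}\vee\text{“no edge joins two active cells”}).$$

**Upper bound.** Let $G$ be accepted, with at most $n$ vertices, and let $H$ be a counterfactual. Give $G$ the attributes of $H$ while keeping all edges. This costs $O(n)$ flips. The result satisfies $\mathrm{Pin}\wedge\mathrm{Tot}$, because adding edges preserves both sentences.

If some choice of $X$ now satisfies $\mathrm{Err}\vee\mathrm{Cross}$, we have a counterfactual at distance $O(n)$. Otherwise, the cells split into boards by Lemma 10(a), and every edge between active cells lies within one board.

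Delete all edges between active cells. This preserves $\mathrm{Tot}$, which uses no edge between cells. It also preserves $\mathrm{Pin}$, since every cell still has neighbours of the six colours $f_1$. The resulting graph is therefore rejected.

Let $k=\lfloor\log n\rfloor$. The function $a(i)-i$ is nondecreasing. By (3), a board of width $w$ thus loses $O(w^2\,2^{a(k)-k})$ edges. The boards have at most $n$ cells in total, so the distance is $O(n+2^{a(k)})=O(2^{a(k)})$.

**Lower bound.** Take $B_w$ for a large $w=2^\ell$, and make its active cells a clique. To every vertex $v$ of colour $i$, attach a pendant path $z_1\cdots z_{2i}\,v$, where $z_l$ has label $L_l$.

This graph $G$ has $O(w^2)$ vertices and satisfies $\mathrm{Pin}\wedge\mathrm{Tot}$. It is accepted, and deleting the clique gives a counterfactual.

We claim that every completion $H$ satisfying $\mathrm{Pin}$ has the labels of $G$. Pendant vertices have degree at most $2$, so they are not coloured. The leaf $z_1$ must have label $L_1$, because every other label requires two neighbours. By induction along the path, $z_l$ has label $L_l$.

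Hence $v$ has colour $i$ or label $L_{2i+1}$. The latter would require a neighbour labelled $L_{2i+2}$. But $z_{2i}$ has label $L_{2i}$, and every other neighbour of $v$ belongs to $B_w$, so it has a colour or a label of odd index. This proves the claim.

With the original labels, $\mathrm{Err}$ is false by Lemma 10(b), and $\mathrm{Cross}$ is false because there is only one corner. Every counterfactual must therefore delete the whole clique. By (3), $\mathrm{mcr}(G)=\Omega(2^{a(2\ell)})$. Since $|V(G)|=O(4^\ell)$ and $a$ has bounded increments, the lower bound follows. □

### C.4 Proof of Corollary 6

(a) For every bounded GNN, $c_{\mathcal M}$ is computable by exhaustive search. Its exponent is therefore limit-computable, and it lies in $[0,2]$ by Proposition 1.

Conversely, let $\gamma\in[0,1]$ be limit-computable. Let $\gamma_k$ be the last rational approximation produced within $k$ computation steps, or $0$ if there is none. Clip these values to $[0,1]$. If $\gamma<1$, clip them further to $[0,1-\varepsilon]$ for a rational $0<\varepsilon<1-\gamma$. Then $\gamma_k\to\gamma$.

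Put $a(0)=0$. Let $a(k+1)=a(k)+1$ if $a(k)+1\le\gamma_{k+1}(k+1)$, and $a(k+1)=a(k)$ otherwise.

Fix $\delta>0$. For large $k$, no increment takes $a(k)$ above $(\gamma+\delta)k$. Also, $a$ increases whenever $a(k)+1\le(\gamma-\delta)(k+1)$. Since $\gamma-\delta<1$, it follows that $a(k)/k\to\gamma$.

Theorem 5 applied to $k\mapsto k+a(k)$ gives the exponent $1+\gamma$. If $\gamma<1$, applying it to $a$ gives the exponent $\gamma$.

(b) Let $a$ increase by one at step $k$ exactly when two conditions hold. First, the new value $v$ is at most $k/2$. Second, $k$ steps of computing $F(1),F(2),F(4),\dots$ reveal some $i\le k$ with $F(2^i)\ge2^v$. Then $a$ is admissible and unbounded, and $2^{a(k)}\le\max(1,F(2^k))$. Apply Theorem 5.

(c) Boundedness has the form $\exists C\,\forall n\colon c_{\mathcal M}(n)\le C$, so it lies in $\Sigma^0_2$. For hardness, take a Turing machine, and let $a(k)$ count its printing steps among the first $\lfloor k/2\rfloor$ steps. This function is admissible with $\varepsilon=1/2$, and the construction in Appendix C.2 is effective. The resulting $c_{\mathcal M}$ is bounded if and only if the machine prints finitely often. □
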